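# A Short Convergence Proof for Regularization by Denoising via Fixed-Point Projection (RED-PRO)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RED-PRO framework of Cohen, Elad and Milanfar minimizes a smooth convex fidelity term over the fixed points of a demicontractive denoiser. Its main theorem asserts that hybrid steepest descent with diminishing step sizes converges to an optimal solution. As printed, this is false: for every admissible schedule of positive steps, we give planar least-squares examples in which the iterates escape to infinity, or remain bounded and oscillate. The correct statement is that bounded iterates approach the solution set, and hence converge when the solution is unique. We prove it from the definitions, using two elementary inequalities and one compactness argument. We also recover the original conclusion for strongly convex fidelity terms, and prove the constant step size theorem in full. All these convergence results allow twice the original range of the relaxation parameter.

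## 1. Introduction

A good image denoiser carries information about clean images, and this information can be used to regularize other inverse problems. The Plug-and-Play Prior [14] and Regularization by Denoising [12] are built on this idea. Cohen, Elad and Milanfar [7] connected the two through RED-PRO, in which the unknown image is constrained to be a fixed point of the denoiser. They solve the resulting problem by hybrid steepest descent (HSD), and state convergence theorems for diminishing steps [7, Theorem 4.3] and constant steps [7, Theorem 4.4].

The diminishing case is the substantial one, since it allows the prior and the data to disagree. Its proof in [7] is a reduction to a theorem of Yamada and Ogura on variational inequalities [15, Theorem 5]. The reduction calls on further results about quasi-shrinking mappings [5] and paramonotone operators [6].

Direct arguments are known for related methods. Cabot [3] and Solodov [13] studied hierarchical minimization by following the distance to the solution set. Cegielski *et al.* [4] treated strongly monotone problems over fixed-point sets, using the quasi-shrinking property to obtain asymptotic feasibility first. Iiduka [10, Theorem 3.2] treated convex minimization over such sets, assuming bounded iterates. He obtained an optimal cluster point, and convergence under strict convexity in finite dimensions, by a case analysis based on Maingé's subsequence lemma [11]. The closest argument to ours is that of Helou and Simões [9, Propositions 2 and 3] for bilevel problems. They show that a distance either is small or decreases by a multiple of the step size. They do so twice, for feasibility and then for optimality, each time also controlling the jump out of the region where the distance is small.

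These works are more general in other directions, and convergence to the solution set is a familiar kind of conclusion. Our contributions are the following.

- **A shorter proof.** We use the alternative of Helou and Simões only once. The denoising residual is kept as a penalty term, which settles feasibility and optimality together. The alternative is tested at the input of the denoiser, so there is no jump to control. The proof needs no quasi-shrinking mappings, paramonotonicity or auxiliary lemma on sequences. It does not use convexity of the fixed-point set or assume that a solution exists.
- **A necessary correction.** No proof of the literal statement of [7, Theorem 4.3] is possible. Our version assumes bounded iterates and, when there are several solutions, gives convergence to the solution set. Two counterexamples, which to our knowledge are new, show that both changes are needed for every admissible schedule of positive steps.

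Section 2 recalls the problem and the claims of [7]. Section 3 gives the two inequalities, and Section 4 contains the main proof and its consequences. Section 5 presents the counterexamples, and Section 6 concludes. Proofs outside the main argument are in Appendix A.

## 2. Preliminaries

### 2.1. The RED-PRO Problem

Throughout, $\ell:\mathbb R^n\to\mathbb R$ is convex and differentiable with an $L$-Lipschitz gradient, where $L>0$. Thus, for all $x,u$,

$$
0\le \ell(u)-\ell(x)-\langle\nabla\ell(x),u-x\rangle\le \tfrac L2\|u-x\|^2. \tag{2.1}
$$

The left inequality is convexity, and the right one follows by integrating the gradient along the segment from $x$ to $u$.

The denoiser $f:\mathbb R^n\to\mathbb R^n$ is continuous, and $\operatorname{Fix}(f)=\{x:f(x)=x\}$ is nonempty. It is *$d$-demicontractive* for some $d\in[0,1)$, meaning that its residual $r(x)=x-f(x)$ satisfies

$$
\|f(x)-z\|^2\le\|x-z\|^2+d\|r(x)\|^2\qquad(x\in\mathbb R^n,\ z\in\operatorname{Fix}(f)). \tag{2.2}
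$$

These are the assumptions of [7]. The RED-PRO problem is

$$
\min_x\ \ell(x)\quad\text{s.t.}\quad x\in\operatorname{Fix}(f),
$$

and $S$ denotes its possibly empty set of solutions.

### 2.2. Hybrid Steepest Descent (HSD)

Let $f_\alpha=(1-\alpha)\,\mathrm{Id}+\alpha f$. Starting from any $x_0$, HSD computes

$$
v_k=x_k-\mu_k\nabla\ell(x_k),\qquad x_{k+1}=f_\alpha(v_k). \tag{2.3}
$$

We use the following conditions.

- **(A1)** $0<\alpha<1-d$.
- **(A2)** $\mu_k\ge0$, $\mu_k\to0$ and $\sum_k\mu_k=\infty$.
- **(H)** Some $z\in\operatorname{Fix}(f)$ satisfies $\nabla\ell(z)=0$.

For $0<\alpha<(1-d)/2$, convergence of $x_k$ to a point of $S$ is asserted in [7, Theorem 4.3] under (A2). It is asserted in [7, Theorem 4.4] under (H), called (H3) there, with $\mu_k\equiv\mu\in(0,2/L)$.

## 3. Demicontractivity and Descent

Each half of (2.3) satisfies a standard inequality; compare [7, Proposition 3.7] and [2, Lemma 2.3]. What matters here is that both correction terms are evaluated at the same point $v$.

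**Proposition 3.1.** *Assume (A1), and put $c=\alpha(1-d-\alpha)\in(0,1)$. For every $z\in\operatorname{Fix}(f)$ and every $v$,*

$$
\|f_\alpha(v)-z\|^2\le\|v-z\|^2-c\|r(v)\|^2. \tag{3.1}
$$

*If $v=x-\mu\nabla\ell(x)$ with $0\le\mu\le1/L$, then also*

$$
\|v-z\|^2\le\|x-z\|^2-2\mu\big(\ell(v)-\ell(z)\big). \tag{3.2}
$$

*Proof.* Expanding (2.2) gives $2\langle r(v),v-z\rangle\ge(1-d)\|r(v)\|^2$. Inserting this into the expansion of $\|v-z-\alpha r(v)\|^2$ gives (3.1).

With $g=\nabla\ell(x)$, the two sides of (2.1) give

$$
\ell(v)\le\ell(x)-\tfrac\mu2\|g\|^2\le\ell(z)+\langle g,x-z\rangle-\tfrac\mu2\|g\|^2.
$$

Hence $2\mu(\ell(v)-\ell(z))\le2\mu\langle g,x-z\rangle-\mu^2\|g\|^2=\|x-z\|^2-\|v-z\|^2$. ∎

## 4. Convergence of RED-PRO

### 4.1. The Convergence Theorems

In the sum of (3.1) and (3.2), the residual has a fixed weight and the fidelity term has weight $2\mu$. For small steps the residual therefore acts as a large penalty. The next lemma exploits this by the classical compactness argument for penalties, familiar from the Finsler–Debreu lemma [8].

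For a compact set $B$ that meets $\operatorname{Fix}(f)$, let $\ell_B$ be the minimum of $\ell$ on $B\cap\operatorname{Fix}(f)$. Let $S_B$ be the nonempty compact set of points of $B\cap\operatorname{Fix}(f)$ attaining it, and write $D(x)=\operatorname{dist}(x,S_B)^2$.

**Lemma 4.1.** *Assume (A1). For every such $B$ and every $\varepsilon>0$ there is $\delta>0$ such that*

$$
D(f_\alpha(v))\le\max\{\varepsilon,\ D(x)-\delta\mu\}
$$

*whenever $0\le\mu\le\delta$ and $v=x-\mu\nabla\ell(x)$ lies in $B$.*

*Proof.* By (3.1), $D(f_\alpha(v))\le D(v)$. We may therefore assume that $v$ lies in the compact set $K=\{u\in B:D(u)\ge\varepsilon\}$. Every $u\in K$ has $r(u)\ne0$ or $\ell(u)>\ell_B$. So the increasing open sets

$$
U_m=\big\{u:\ 2(\ell(u)-\ell_B)+m\|r(u)\|^2>1/m\big\},\qquad m=1,2,\dots,
$$

cover $K$, and one of them contains $K$. For that $m$, put $\delta=\min\{1/L,\,c/m\}$, so that $m\mu\le c$ and $\delta\le1/m$. Adding (3.1) and (3.2), with $z$ a point of $S_B$ nearest to $x$, gives

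$$
D(f_\alpha(v))\le D(x)-\mu\Big[2(\ell(v)-\ell_B)+m\|r(v)\|^2\Big]\le D(x)-\delta\mu.\qquad∎
$$

**Theorem 4.2 (Diminishing Step Size).** *Assume (A1) and (A2). If $\{x_k\}$ is bounded, then all its cluster points belong to $S$. In particular, $S\neq\emptyset$ and $\operatorname{dist}(x_k,S)\to0$. If the solution is unique, then $x_k$ converges to it.*

*Proof.* Fix any $z\in\operatorname{Fix}(f)$. The sequence $\{v_k\}$ is bounded, so some closed ball $B$ contains $z$ and all $v_k$. Given $\varepsilon>0$, Lemma 4.1 yields

$$
D(x_{k+1})\le\max\{\varepsilon,\ D(x_k)-\delta\mu_k\}\qquad\text{for all large }k.
$$

Since $D\ge0$ and $\sum_k\mu_k=\infty$, we have $D(x_k)\le\varepsilon$ at one of these indices, and then at all later ones. Thus $D(x_k)\to0$. Every cluster point $\bar x$ therefore lies in $S_B$, so $f(\bar x)=\bar x$ and $\ell(\bar x)\le\ell(z)$. As $z$ was arbitrary, $\bar x\in S$. The remaining claims hold because a bounded sequence approaches its nonempty set of cluster points. ∎

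This completes the main proof. A convergent sequence is bounded, so the added hypothesis excludes no instance in which the conclusion of [7, Theorem 4.3] is true.

Under (H) no correction is needed, and constant and diminishing steps can be treated together.

**Theorem 4.3 (Constant or Variable Step Size).** *Assume (A1) and (H). Let $\mu_k\ge0$ satisfy $\limsup_k\mu_k<2/L$ and $\sum_k\mu_k=\infty$. Then $x_k$ converges to a point of $S$.*

*Proof.* See Appendix A.1.

This contains [7, Theorem 4.4]. The proof is the usual argument by Fejér monotonicity and begins as in [7, Appendix A.4]. That appendix infers the Cauchy property from square-summable increments, which by themselves do not imply it. We finish with a cluster point instead.

### 4.2. Boundedness of the Iterates

The same inequalities give conditions under which Theorem 4.2 applies.

**Proposition 4.4.** *Assume (A1) and (A2). The sequence $\{x_k\}$ is bounded in each of the following cases:*

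1. *$\ell$ has bounded sublevel sets;*
2. *$S$ is nonempty and bounded, and $\sup_k\mu_k$ is at most a positive threshold depending only on $f,\ell,\alpha,x_0$;*
3. *$S$ is nonempty and bounded, and $\|x_k\|$ does not tend to infinity.*

*Proof.* See Appendix A.2.

**Corollary 4.5.** *Assume (A1) and (A2). Then $x_k$ converges to an optimal solution if $\ell$ is strongly convex, or if (H) holds, or if $S$ is a single point and $\|x_k\|$ does not tend to infinity.*

*Proof.* The second case follows from Theorem 4.3, and the third from Proposition 4.4 and Theorem 4.2.

In the first case the sublevel sets are bounded, so Theorem 4.2 applies and only uniqueness remains. The set $\operatorname{Fix}(f)$ consists exactly of the points $z$ satisfying $2\langle r(x),x-z\rangle\ge(1-d)\|r(x)\|^2$ for all $x$. Indeed, fixed points satisfy this by (2.2), and for the converse one takes $x=z$. These constraints are affine in $z$, so $\operatorname{Fix}(f)$ is convex and $\ell$ has at most one minimizer on it. ∎

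The first case covers least squares with an injective degradation operator. It also covers $\ell(x)=\frac12\|x-u\|^2$, which [7] uses to project onto $\operatorname{Fix}(f)$ in relaxed RED-PRO.

## 5. Counterexamples

The hypotheses of [7, Theorem 4.3] do not ensure that a solution exists, as $f=\mathrm{Id}$ with a nonzero linear $\ell$ shows. Assuming existence does not repair the statement, even for least squares and $d=0$.

**Proposition 5.1.** *Fix $\alpha\in(0,1)$ and any positive steps satisfying (A2). There is $\lambda>0$ such that, for $\ell(s,t)=\frac\lambda2(t-2)^2$ on $\mathbb R^2$, each of the following occurs for some initial point and some continuous $0$-demicontractive $f$.*

1. *(Escape.) $S=\operatorname{Fix}(f)=\{0\}$ and $\|x_k\|\to\infty$.*
2. *(Oscillation.) $S=\operatorname{Fix}(f)=[-1,1]\times\{0\}$, and $\{x_k\}$ is bounded but does not converge.*

*Proof.* See Appendix A.3.

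For $\alpha<1/2$, both examples satisfy every hypothesis of [7, Theorem 4.3], and also $f(0)=0$. The first shows that boundedness cannot be dropped from Theorem 4.2, even when the solution is unique. The second shows that convergence to $S$ cannot be strengthened to convergence to a point.

The examples concern the statement in [7] and are not directed at [15]. In particular, the quasi-shrinking property invoked in [7] is obtained in [4, Proposition 2.11] on bounded sets, and the first example leaves every such set.

## 6. Conclusion

The convergence of RED-PRO with diminishing steps rests on one observation. On a compact set, a small HSD step either ends close to the solution set or reduces the squared distance to it by a fixed multiple of the step size. This gives a short proof that bounded iterates have only optimal cluster points. Unconditional convergence to a single solution is false, but it holds when the fidelity term is strongly convex or has an unconstrained minimizer that the denoiser fixes.

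## Appendix A. Proofs

### A.1. Proof of Theorem 4.3

Under (H), $S=\{z\in\operatorname{Fix}(f):\nabla\ell(z)=0\}$, and the points of $S$ minimize $\ell$ on $\mathbb R^n$. For $z\in S$ and $g=\nabla\ell(x)$, (2.1) gives

$$
\ell(z)\le\ell(x-g/L)\le\ell(x)-\tfrac1{2L}\|g\|^2,
$$

$$
\ell(x)+\langle g,\,z+g/L-x\rangle\le\ell(z+g/L)\le\ell(z)+\tfrac1{2L}\|g\|^2.
$$

Adding these yields $\langle g,x-z\rangle\ge\|g\|^2/L$, a case of the Baillon–Haddad inequality [1]. Expanding $\|v_k-z\|^2$ and using (3.1), we obtain

$$
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\mu_k\big(\tfrac2L-\mu_k\big)\|\nabla\ell(x_k)\|^2-c\|r(v_k)\|^2.
$$

For large $k$, the factor $2/L-\mu_k$ exceeds a positive constant. Hence $\|x_k-z\|$ is eventually nonincreasing for every $z\in S$. Summation gives $r(v_k)\to0$ and $\sum_k\mu_k\|\nabla\ell(x_k)\|^2<\infty$.

Since $\sum_k\mu_k=\infty$ and $\{x_k\}$ is bounded, there is a subsequence along which $\nabla\ell(x_k)\to0$ and $x_k\to\bar x$. Along it $v_k\to\bar x$ too, so $\nabla\ell(\bar x)=0$ and $r(\bar x)=0$. Thus $\bar x\in S$. The sequence $\|x_k-\bar x\|$ is eventually nonincreasing and has a subsequence tending to zero, so it tends to zero. ∎

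### A.2. Proof of Proposition 4.4

In case 1, fix $z\in\operatorname{Fix}(f)$ and choose $R$ so that $\ell(v)\le\ell(z)$ implies $\|v-z\|\le R$. Once $\mu_k\le1/L$, Proposition 3.1 gives

$$
\|x_{k+1}-z\|\le\|v_k-z\|\le\max\{R,\ \|x_k-z\|\},
$$

and boundedness follows.

In cases 2 and 3, take $R\ge1$ and $B=\{u:\operatorname{dist}(u,S)\le R+1\}$, so that $S_B=S$. Take $\delta$ from Lemma 4.1 with $\varepsilon=1$, and decrease it until $\delta\|\nabla\ell\|\le1$ on $B$. If $D(x_k)\le R^2$ and $\mu_k\le\delta$, then $v_k\in B$, and the lemma gives $D(x_{k+1})\le R^2$. It therefore suffices to find $R$ and $j$ with $D(x_j)\le R^2$ and $\mu_k\le\delta$ for all $k\ge j$.

In case 2, take $j=0$ and $R=\max\{1,\operatorname{dist}(x_0,S)\}$, with $\delta$ as the threshold. In case 3, some $R\ge1$ satisfies $\operatorname{dist}(x_j,S)\le R$ for infinitely many $j$, and any sufficiently large such $j$ works. ∎

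### A.3. Proof of Proposition 5.1

We prescribe a trajectory and then fit a denoiser to it. Choose $\lambda>0$ so small that

$$
0<\nu_k:=\frac{\lambda\mu_k}{1-\lambda\mu_k}\le\frac\alpha8\qquad\text{for all }k.
$$

Then $\nu_k\to0$ and $\sum_k\nu_k=\infty$. The $k$th gradient step sends $(s,\tau-\nu_k(2-\tau))$ to $(s,\tau)$. Consequently, the points $x_k=(s_k,\tau_k-\nu_k(2-\tau_k))$ form an HSD trajectory provided that

$$
f_\alpha(s_k,\tau_k)=\big(s_{k+1},\ \tau_{k+1}-\nu_{k+1}(2-\tau_{k+1})\big)\qquad\text{for all }k. \tag{A.1}
$$

**Escape.** Let $T(v)=\big(\|v\|^2/\sqrt{1+\|v\|^2},\,0\big)$. Then $T(0)=0$, and $\|T(v)\|<\|v\|$ for $v\ne0$. Moreover, $T(s,1)=(\psi(s),0)$, where

$$
\psi(s)=\frac{s^2+1}{\sqrt{s^2+2}}>s.
$$

Put $\tau_k=1$, $s_0=0$ and $s_{k+1}=s_k+\nu_{k+1}(\psi(s_k)-s_k)$. The sequence $s_k$ increases strictly. It tends to infinity, because $\psi(s)-s$ has a positive minimum on each compact interval and $\sum_k\nu_k=\infty$.

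Let $q:\mathbb R\to(0,1]$ interpolate the values $q(s_k)=\nu_{k+1}/\alpha$ linearly, and be constant on $(-\infty,0]$. For $v=(s,t)$ define

$$
f(v)=(1-q(s))\,v+q(s)\,T(v).
$$

This map is continuous, fixes $0$, and satisfies $\|f(v)\|<\|v\|$ for $v\neq0$. Hence it is $0$-demicontractive with $\operatorname{Fix}(f)=\{0\}$. Finally, $f_\alpha(s_k,1)=(s_{k+1},1-\nu_{k+1})$, which is (A.1). Thus $\|x_k\|\ge s_k\to\infty$.

**Oscillation.** We first choose heights $\tau_k$ that decrease slowly to zero. Set

$$
\sigma_k=2+\sum_{j=1}^k\nu_j,\qquad b_k=\max\Big\{\frac1{\sigma_k},\ \frac4\alpha\sup_{j>k}\nu_j\Big\}.
$$

The sequence $b_k\in(0,\frac12]$ is nonincreasing and tends to zero. Also $\sum_k\nu_{k+1}b_k=\infty$, since $\nu_{k+1}/\sigma_k\ge\log(\sigma_{k+1}/\sigma_k)$. Define

$$
\tau_0=1,\qquad\tau_{k+1}=\tau_k-\tfrac\alpha2(\tau_k-b_k).
$$

By induction $\tau_k>b_k$, so $\tau_k$ decreases strictly. Passing to the limit in the recursion shows that $\tau_k\to0$.

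The vertical drop required by (A.1) is $p_k=\tau_k-\tau_{k+1}+\nu_{k+1}(2-\tau_{k+1})$. It satisfies

$$
\nu_{k+1}\le p_k\le\tfrac\alpha2(\tau_k-b_k)+\tfrac\alpha2b_k=\tfrac\alpha2\tau_k.
$$

Hence the numbers $p_k\tau_k/5$ are at most $1/10$ and have an infinite sum. Put

$$
s_0=0,\qquad s_{k+1}=s_k+e_k\,p_k\tau_k/5,
$$

where $e_k=1$ until $s_k$ exceeds $1/2$, then $e_k=-1$ until $s_k$ falls below $-1/2$, and so on. Each phase ends after finitely many steps. Thus $s_k$ stays in $[-1,1]$ and does not converge.

Let $q:\mathbb R\to(0,1]$ and $e:\mathbb R\to[-1,1]$ interpolate the values

$$
q(\tau_k)=\frac{p_k}{\alpha\tau_k},\qquad e(\tau_k)=e_k
$$

piecewise linearly on $(0,1]$. Take both functions constant on $[1,\infty)$ and equal to $1$ on $(-\infty,0]$. With $P$ the projection onto $[-1,1]$, define

$$
w(t)=\tfrac15\,e(t)\,q(t)\min\{1,t^2\},\qquad f(s,t)=\big(P(s)+w(t),\ (1-q(t))\,t\big).
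$$

The functions $q$ and $e$ are bounded and continuous away from zero, so $w(t)$ and $q(t)t$ are continuous everywhere. Hence $f$ is continuous. Since $q>0$ and $w(0)=0$, its fixed-point set is $[-1,1]\times\{0\}$. The function $\ell$ is constant on this set, which therefore equals $S$.

For $|a|\le1$ we have $|P(s)-a|\le\min\{2,|s-a|\}$. Using $|w(t)|\le1$ and $5|w(t)|\le q(t)t^2$, we get

$$
\|f(s,t)-(a,0)\|^2\le(s-a)^2+5|w(t)|+(1-q(t))\,t^2\le(s-a)^2+t^2.
$$

So $f$ is $0$-demicontractive. Finally, $f_\alpha(s_k,\tau_k)=(s_k+e_kp_k\tau_k/5,\ \tau_k-p_k)$, which is (A.1). The iterates are bounded, and their first coordinates $s_k$ do not converge. ∎
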